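# A Short Proof of the Convergence of Averaged Stochastic Extragradient for Nonsingular Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Li et al. [2022] on same-sample Stochastic ExtraGradient (SEG) with iteration averaging. The setting is theirs: a bilinear game whose square random coupling matrix has a nonsingular mean and finite fourth moments, with centered, finite-variance intercepts independent of that matrix. At their constant step size, a single quadratic potential grows in expectation by at most a constant per iteration. This replaces the convergence analysis of the last iterate on which the original proof rests. It also lowers the constants and removes the effective noise condition number from the bound. The two restarting theorems of Li et al. follow from the same computation, with explicit schedules.

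## 1 Introduction

Bilinear games are the simplest minimax problems on which gradient descent-ascent spirals away from the equilibrium, and the extragradient method [Korpelevich, 1976] is the classical remedy. We consider the stochastic game

$$\min_x\max_y\ x^\top \mathbb E[B_\xi]\,y+x^\top\mathbb E[g^x_\xi]+\mathbb E[g^y_\xi]^\top y. \tag{1}$$

To treat both players at once, put

$$z=\begin{bmatrix}x\\y\end{bmatrix},\qquad J_\xi=\begin{bmatrix}0&B_\xi\\-B_\xi^\top&0\end{bmatrix},\qquad g_\xi=\begin{bmatrix}g^x_\xi\\-g^y_\xi\end{bmatrix}.$$

Given i.i.d. samples $\xi_1,\xi_2,\dots$ and a step size $\eta>0$, same-sample SEG is the iteration

$$z_{t-1/2}=z_{t-1}-\eta(J_{\xi_t}z_{t-1}+g_{\xi_t}),\qquad z_t=z_{t-1}-\eta(J_{\xi_t}z_{t-1/2}+g_{\xi_t}). \tag{2}$$

Under the assumptions recalled in §2, Li et al. [2022] proved that the average of $z_0,\dots,z_K$ approaches the equilibrium at the rate $1/\sqrt K$. The difficulty is that the noise in (2) grows with the iterate, and the domain is unbounded. They first prove that the last iterate contracts to a stationary neighborhood (their Theorem A.1), and then use that theorem to control the noise. The resulting bound contains an *effective noise condition number* $\kappa_\zeta$.

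This intermediate theorem can be avoided. Let $w_t$ be the martingale that starts at $z_0$ and accumulates the noise in the updates. The state-dependent growth of $\mathbb E\|w_t\|^2$ and the dissipation of $\mathbb E\|z_t\|^2$ are governed by the same quadratic form, and they cancel in

$$\Phi_t=\|w_t\|^2+3\|z_t\|^2 .$$

The difference $w_t-z_t$ is a fixed matrix times the sum of the earlier iterates, so a bound on $\Phi_t$ gives a bound on the average.

**Main contributions.** All results are under Assumptions 2.1 and 2.2 and cover the step sizes of Li et al.

(i) We prove their averaged-iterate theorem from one second-moment estimate, the potential $\Phi_t$, and a triangle inequality [Theorem 3.1, proved in §A.1]. No contraction rate, stationary radius or separate variance estimate for the martingale is needed.

(ii) The same proof replaces their constants $16+8\kappa_\zeta$ and $18+12\kappa_\zeta$ by $16/3$ and $8$.

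(iii) We deduce their two restarting theorems with explicit schedules. For nonzero intercept noise the correction terms in their statement disappear [Theorem 3.2]. For zero intercept noise we recover their accelerated rate, including the prefactor $1/e$ [Theorem 3.3].

### 1.1 Related Work

**Stochastic bilinear games.** Same-sample SEG was studied by Gidel et al. [2019] and Mishchenko et al. [2020]. The closest work is Li et al. [2022], which contains the only earlier proof of the theorem that we know. The algorithm, the step sizes and the restarting strategy are theirs. The one-step energy computation and the lower bound on the mean update matrix also have counterparts in their analysis; we prove both from scratch.

Du et al. [2022] obtain comparable rates for an independent-sample method, assuming uniformly bounded noise variance, which excludes a random coupling matrix. Yoon and Loizou [2026] allow growing variance in monotone variational inequalities. On unbounded domains they prove restricted-gap bounds for square-summable step sizes.

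**Averaging in linear stochastic approximation.** Writing the average as boundary terms plus a martingale is classical [Polyak and Juditsky, 1992]. Bach and Moulines [2013] use summed energy dissipation to avoid a smallest eigenvalue in least-squares regression. Lakshminarayanan and Szepesvári [2017] treat general linear recursions. Their bound, applied directly to (2) with a nonrandom coupling matrix, loses a factor of order $1/(\eta^2\lambda_{\min}(BB^\top))$.

**Cocoercivity and auxiliary sequences.** Auxiliary iterates driven only by the noise appear in Nemirovski et al. [2009]. Our estimate (9) is a form of expected cocoercivity [Loizou et al., 2021] for the SEG update. Cocoercivity of the deterministic extragradient update for affine operators is studied by Gorbunov et al. [2022]. The nearest argument to ours is that of Beznosikov et al. [2022], who absorb state-dependent variance under cocoercivity to bound a restricted gap for averaged descent-ascent. Our contribution is to combine these ideas in one potential that controls the mean-square distance for SEG directly.

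**Organization.** §2 gives the assumptions, §3 states the results, and §4 concludes. Appendix A contains all proofs and uses none of the cited results.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\preceq$ the positive semidefinite order, and $\vee,\wedge$ the maximum and minimum. We write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_t$. Set

$$M_\xi=B_\xi B_\xi^\top,\qquad \widehat M_\xi=B_\xi^\top B_\xi,\qquad H_\xi=J_\xi^\top J_\xi=-J_\xi^2=\operatorname{diag}(M_\xi,\widehat M_\xi).$$

The matrices $B,J,M,\widehat M,H$ are the means of their subscripted versions. Finally, $\mu=\sqrt{\lambda_{\min}(BB^\top)}$.

## 2 Setup for Main Results

We work under the hypotheses of Theorem 3.1 of Li et al. [2022], which is Theorem 1 of their workshop presentation.

**Assumption 2.1 (Coupling matrix).** The matrix $B_\xi\in\mathbb R^{n\times n}$ has a nonsingular mean, and there are finite $\sigma_B,\sigma_{B,2}\ge0$ with

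$$\|\mathbb E[(B_\xi-B)^\top(B_\xi-B)]\|\vee\|\mathbb E[(B_\xi-B)(B_\xi-B)^\top]\|\le\sigma_B^2,$$

$$\|\mathbb E[(M_\xi-M)^2]\|\vee\|\mathbb E[(\widehat M_\xi-\widehat M)^2]\|\le\sigma_{B,2}^2 .$$

In block form, these inequalities read $\|\mathbb E[(J_\xi-J)^\top(J_\xi-J)]\|\le\sigma_B^2$ and $\|\mathbb E[(H_\xi-H)^2]\|\le\sigma_{B,2}^2$. Since $B$ is square, we also have $H\succeq J^\top J\succeq\mu^2I$.

**Assumption 2.2 (Intercepts).** The vector $g_\xi$ is independent of $B_\xi$, with $\mathbb E g_\xi=0$ and $\mathbb E\|g_\xi\|^2\le\sigma_g^2<\infty$.

The unique Nash equilibrium of (1) is then $z=0$, so $\|z\|^2=\|x\|^2+\|y\|^2$ is the squared distance to it.

## 3 SEG with Averaging and Restarting

Let $\bar z_K=\frac1{K+1}\sum_{t=0}^Kz_t$. Li et al. define

$$\eta_M=\Big[\lambda_{\max}\big(M^{-1/2}\,\mathbb E[M_\xi^2]\,M^{-1/2}\big)\vee\lambda_{\max}\big(\widehat M^{-1/2}\,\mathbb E[\widehat M_\xi^2]\,\widehat M^{-1/2}\big)\Big]^{-1/2}.$$

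Equivalently, $\eta_M$ is the largest number such that

$$\eta_M^2\,\mathbb E[H_\xi^2]\preceq H. \tag{3}$$

For $\alpha\in(0,1)$, their step sizes are

$$\hat\eta_M(\alpha)=\frac{\eta_M}{\sqrt2}\wedge\frac{\alpha\mu^2}{2\sigma_B^2\|B\|},\qquad \bar\eta_M(\alpha)=\eta_M\wedge\frac{\alpha\mu^2}{2\sigma_B^2\|B\|},$$

where the second entry is $+\infty$ if $\sigma_B=0$. Because $\mu\le\|B\|$, both satisfy

$$\eta\,\sigma_B^2\le\alpha\mu/2. \tag{4}$$

**Theorem 3.1 (SEG Averaged Iterate).** *Let Assumptions 2.1 and 2.2 hold and let $\alpha\in(0,1)$. Suppose that $0<\eta\le\eta_M/\sqrt2$ satisfies (4), as $\eta=\hat\eta_M(\alpha)$ does. Then for every $K\ge0$,*

$$\mathbb E\|\bar z_K\|^2\le\frac{16/3}{(1-\alpha)\eta^2\lambda_{\min}(BB^\top)}\cdot\frac{\|z_0\|^2}{(K+1)^2}+\frac{8}{(1-\alpha)\lambda_{\min}(BB^\top)}\cdot\frac{\sigma_g^2}{K+1}. \tag{5}$$

The proof is in §A.1. The theorem of Li et al. is (5) at $\eta=\hat\eta_M(\alpha)$ with the larger numerators $16+8\kappa_\zeta$ and $18+12\kappa_\zeta$, where

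$$\kappa_\zeta=\frac{\sigma_B^2+\eta^2\sigma_{B,2}^2}{\lambda_{\min}(M)\wedge\lambda_{\min}(\widehat M)}.$$

Theorem 3.1 therefore implies it in full. The gain can be arbitrarily large: for $B_\xi=\operatorname{diag}(1,1+s\xi)$ with a uniform random sign $\xi$, we have $\mu=1$ and $\kappa_\zeta\ge s^2$. In (5), the randomness of $B_\xi$ matters only through the admissible step sizes.

We next consider restarting, which speeds up the decay of the initial error.

> **Algorithm 1 (Averaged SEG with scheduled restarting; Li et al., 2022).** The restart times divide $K$ iterations into epochs. An epoch of length $N$ runs (2) from its starting point to produce $z_1,\dots,z_N$, and returns $\frac1N\sum_{t=1}^Nz_t$. This average is the starting point of the next epoch. The output $\hat z_K$ is the average returned by the last epoch.

The schedules are expressed through

$$r=\sqrt{(1-\alpha)\eta^2\lambda_{\min}(BB^\top)},\qquad v=\frac{\sigma_g^2}{(1-\alpha)\lambda_{\min}(BB^\top)}.$$

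**Theorem 3.2 (Scheduled Restarting).** *In the setting of Theorem 3.1, suppose that $\sigma_g>0$, and put*

$$T=\lceil4/r\rceil,\qquad q=\Big\lceil\log_3\Big(1\vee\frac{T\|z_0\|^2}{9v}\Big)\Big\rceil,\qquad K_{\rm complexity}=(q+1)T.$$

*Restart at the times $T,2T,\dots,qT$. Then for every $K\ge K_{\rm complexity}$,*

$$\mathbb E\|\hat z_K\|^2\le\frac{18\,\sigma_g^2}{(1-\alpha)\lambda_{\min}(BB^\top)}\cdot\frac1{K-K_{\rm complexity}+1}. \tag{6}$$

The proof is in §A.2. The burn-in is at most $5(q+1)/r$, a logarithmic factor divided by $r$. The corresponding statement of Li et al. leaves the logarithmic factor unspecified, subtracts a noise-dependent correction in the denominator of the burn-in, and multiplies (6) by $1+O(\kappa_\zeta)$.

When $\sigma_g=0$, the step size may be as large as $\eta_M$, still subject to (4).

**Theorem 3.3 (Interpolation Setting).** *Let Assumptions 2.1 and 2.2 hold with $\sigma_g=0$ and let $\alpha\in(0,1)$. Suppose that $0<\eta\le\eta_M$ satisfies (4), as $\eta=\bar\eta_M(\alpha)$ does. Restart every $T=\lceil2e/r\rceil$ iterations. Then for every positive multiple $K$ of $T$,*

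$$\mathbb E\|\hat z_K\|^2\le\exp\Big(-\frac{Kr}{e}+K\eta^{3/2}\lambda_{\min}(BB^\top)^{1/4}\sqrt{\sigma_B^2+\eta^2\sigma_{B,2}^2}\Big)\|z_0\|^2. \tag{7}$$

The proof is in §A.3. This is the rate of Li et al., with the implicit constant in their correction term equal to $1$ and an explicit integer restart period.

## 4 Conclusions

For the games of §2 and the step sizes of Theorem 3.1, the energy that SEG dissipates compensates for the state-dependent part of its noise at every iteration. The average can therefore be analyzed without first showing that the last iterate converges, and doing so removes $\kappa_\zeta$ from the bound. We have kept the independence of the coupling matrix and the intercepts, and we do not claim that the constants in (5) are optimal.

## A Technical Analysis

### A.1 Proof of Theorem 3.1

**Step 1: moments of the update.** Writing $\xi=\xi_{t+1}$, iteration (2) becomes

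$$z_{t+1}=z_t-\eta u_t,\qquad u_t=(I-\eta J_\xi)(J_\xi z_t+g_\xi).$$

Since $g_\xi$ is centered and independent of $J_\xi$, every term linear in $g_\xi$ has conditional mean zero. Put $A=J+\eta H$. As $J$ is skew-symmetric,

$$\mathbb E_tu_t=Az_t,\qquad \langle z_t,Az_t\rangle=\eta\,z_t^\top Hz_t. \tag{8}$$

Let $\theta=\eta^2/\eta_M^2$. By (3), $\eta^2H^2\preceq\eta^2\mathbb E[H_\xi^2]\preceq\theta H$, and hence $\eta^2H\preceq\theta I$. Skew-symmetry gives $(I-\eta J_\xi)^\top(I-\eta J_\xi)=I+\eta^2H_\xi$ and $J_\xi^\top H_\xi J_\xi=H_\xi^2$. Therefore

$$\begin{aligned}\mathbb E_t\|u_t\|^2&=z_t^\top\big(H+\eta^2\mathbb E[H_\xi^2]\big)z_t+\mathbb E\big[g_\xi^\top(I+\eta^2H)g_\xi\big]\\&\le(1+\theta)\big(z_t^\top Hz_t+\sigma_g^2\big).\end{aligned} \tag{9}$$

In particular, all iterates are square integrable.

**Step 2: the potential.** Define

$$w_t=z_t+\eta A\sum_{s=0}^{t-1}z_s,\qquad \Phi_t=\|w_t\|^2+3\|z_t\|^2.$$

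By (8), the increment $w_{t+1}-w_t=-\eta(u_t-\mathbb E_tu_t)$ is conditionally centered. Expanding the squares, and bounding a variance by a second moment, we get

$$\mathbb E_t\|w_{t+1}\|^2\le\|w_t\|^2+\eta^2\mathbb E_t\|u_t\|^2,$$

$$\mathbb E_t\|z_{t+1}\|^2=\|z_t\|^2-2\eta^2z_t^\top Hz_t+\eta^2\mathbb E_t\|u_t\|^2. \tag{10}$$

Add three times the second line to the first, and use (9) with $\theta\le1/2$:

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\eta^2\big(4\,\mathbb E_t\|u_t\|^2-6\,z_t^\top Hz_t\big)\le6\eta^2\sigma_g^2 .$$

We have $\Phi_0=4\|z_0\|^2$ and $4\Phi_t=3\|w_t-z_t\|^2+\|w_t+3z_t\|^2$. For $N=K+1$, the definition of $w_N$ gives $w_N-z_N=\eta NA\bar z_K$. Thus

$$\eta^2N^2\,\mathbb E\|A\bar z_K\|^2\le\tfrac43\,\mathbb E\Phi_N\le\tfrac{16}3\|z_0\|^2+8N\eta^2\sigma_g^2. \tag{11}$$

**Step 3: removing $A$.** Write $A=(I-\eta J)J+\eta V$, where $V=H-J^\top J=\mathbb E[(J_\xi-J)^\top(J_\xi-J)]$ has norm at most $\sigma_B^2$. For every $z$ we have $\|(I-\eta J)Jz\|^2=\|Jz\|^2+\eta^2\|J^2z\|^2$. The triangle inequality and (4) give

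$$\|Az\|\ge\mu\Big(\sqrt{1+\eta^2\mu^2}-\frac\alpha2\Big)\|z\|. \tag{12}$$

In particular, $\|Az\|^2\ge(1-\alpha/2)^2\mu^2\|z\|^2\ge(1-\alpha)\mu^2\|z\|^2$. Substituting this into (11) proves (5). ∎

### A.2 Proof of Theorem 3.2

Since $\eta^2\mu^2I\preceq\eta^2H\preceq I$, we have $r\le1$, so $4\le T\le5/r$.

Consider an epoch of length $N\ge T$ whose starting point has second moment $D$. By (9) and (10), its first iterate satisfies $\mathbb E\|z_1\|^2\le D+\frac32\eta^2\sigma_g^2$. Apply Theorem 3.1 to $z_1,\dots,z_N$, conditionally on $z_1$. Using $\eta^2\sigma_g^2=r^2v$, the returned average has second moment at most

$$\frac{16D}{3r^2N^2}+\frac{8v}{N^2}+\frac{8v}N\le\frac{TD/3+10v}{N}, \tag{13}$$

because $16/r^2\le TN$ and $N\ge4$.

Let $D_i$ be the second moment after $i$ restarts. Taking $N=T$ in (13) gives $D_{i+1}\le D_i/3+10v/T$. By the choice of $q$,

$$D_q\le3^{-q}\|z_0\|^2+15v/T\le24v/T.$$

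The last epoch has length $N=K-qT\ge T$, so (13) yields $\mathbb E\|\hat z_K\|^2\le18v/N$. Since $N\ge K-K_{\rm complexity}+1$, this proves (6). ∎

### A.3 Proof of Theorem 3.3

Relations (8)–(10) and (12) did not use $\theta\le1/2$. They remain valid here, where $\theta\le1$, and again $r\le\eta\mu\le1$. Put $\nu=\sqrt{\sigma_B^2+\eta^2\sigma_{B,2}^2}$.

Consider one epoch, whose starting point has second moment $D$ and whose returned average is $\hat z$. For the analysis, extend it by one step with a fresh sample. By (9) and (10) with $\sigma_g=0$, we have $\mathbb E\|z_t\|^2\le D$ throughout. The martingale increments

$$w_{t+1}-w_t=-\eta\big[(J_\xi-J)+\eta(H_\xi-H)\big]z_t$$

are orthogonal in $L^2$, and each has second moment at most $2\eta^2\nu^2D$. Apply Minkowski's inequality to the identity $\eta TA\hat z=z_1-z_{T+1}+(w_{T+1}-w_1)$ to obtain

$$\eta^2T^2\,\mathbb E\|A\hat z\|^2\le\big(2+\eta\nu\sqrt{2T}\big)^2D.$$

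The right side of (12) is at least $(1-\alpha/2)\mu\sqrt{1+\eta^2\mu^2}\,\|z\|$, so $\eta^2\|Az\|^2\ge r^2(1+r^2)\|z\|^2$. Hence

$$\mathbb E\|\hat z\|^2\le\frac{\big(1+\eta\nu\sqrt{T/2}\big)^2}{(rT/2)^2(1+r^2)}\,D. \tag{14}$$

Since $2/T\le\eta\mu$, the numerator in (14) is at most

$$\exp\big(\eta\nu\sqrt{2T}\big)\le\exp\big(T\eta^{3/2}\mu^{1/2}\nu\big).$$

For the denominator, write $rT/2=e(1+\varepsilon)$ with $0\le\varepsilon<r/(2e)$. The inequality $\log(1+s)\ge s-s^2/2$ for $s\ge0$, together with $r\le1$, gives

$$\log\big[(rT/2)^2(1+r^2)\big]\ge2+2\varepsilon-\varepsilon^2+\frac{r^2}2\ge2+2\varepsilon=\frac{rT}e .$$

Each epoch thus multiplies the second moment by at most $\exp(-Tr/e+T\eta^{3/2}\mu^{1/2}\nu)$. Applying this to the $K/T$ epochs proves (7). ∎
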